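# ACCELERATION WITHOUT MOMENTUM: EXPONENTIAL RATES OF PROXIMAL ADMM AND ITS DYNAMICAL SYSTEM UNDER PARTIAL STRONG CONVEXITY AND SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal ADMM dynamical system for the convex problem $\min f(x)+g(y)$, s.t. $Ax+By=b$, and its Euler discretizations, which include proximal ADMM. Assuming a saddle point and a strict step-size condition, we bound the exponential rate from below by an explicit function of the matrices, the parameters, and the strong convexity and smoothness constants. The bound is positive exactly when a rate uniform over the function class exists. For $\min f(x)+g(Ax)$ with a linearized $x$-step and an exact $y$-step, it equals the worst-case exponent (capped at one) for every $A\neq0$, up to a factor depending only on the step-size margin. In particular, let $f$ be smooth and strongly convex with condition number $\kappa_f$, let $A$ have full row rank and condition number $\kappa_A$, and let $g$ be any closed proper convex function. Then linearized ADMM, that is, the Chambolle–Pock method, with suitable constant steps needs $O(\kappa_A\sqrt{\kappa_f}\log(1/\varepsilon))$ iterations. This matches the lower bound for linear-span methods, whereas the usual contraction argument cannot give less than order $\kappa_A^2$. The proof rests on a balance between primal and dual energy, and the result is false for general monotone operators.

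**Keywords.** Exponential convergence; Linearized ADMM; Optimal complexity; Primal-dual dynamical system.

**2020 Mathematics Subject Classification.** 34D05, 37N40, 65K05, 90C25.

## 1. INTRODUCTION

Let $f$ and $g$ be closed proper convex functions on $\mathbb R^n$ and $\mathbb R^m$. We are concerned with
$$\min_{x,y}\ f(x)+g(y)\quad \text{s.t.}\quad Ax+By=b, \tag{1.1}$$
where $0\ne A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $b\in\mathbb R^p$. The block $y$ may be absent, which gives
$$\min_x\ f(x)\quad\text{s.t.}\quad Ax=b. \tag{1.2}$$
The choice $B=-I$, $b=0$ gives
$$\min_x\ f(x)+g(Ax). \tag{1.3}$$
We write $\kappa_A$ for the ratio of the largest to the smallest positive singular value of $A$. When $f$ is smooth and strongly convex, $\kappa_f$ is its condition number.

He, Hu and Fang [1] introduced a continuous-time proximal ADMM with an arbitrary dual step size $\gamma$. They obtained exponential convergence under four combinations of strong convexity, smoothness and rank assumptions, which Deng and Yin [2] had used for the discrete method. Further sufficient conditions, for ADMM and related flows, appear in [3, 4, 5]. These results leave open what the rate really is and how much a large dual step gains.

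The estimates in [1, 2] assert that a fixed distance to the solution shrinks proportionally at every instant or step. For linearized ADMM, no estimate of this kind gives fewer than order $\kappa_A^2\log(1/\varepsilon)$ iterations (Remark 6.3). The same square occurs elsewhere. The exponent of Qu and Li [6] for the primal-dual gradient flow retains a factor $\kappa_A^{-2}$ however large the dual gain is. For the decentralized method EXTRA [7], Li and Lin [8] proved a bound of order $\kappa_f+\kappa_A^2$.

The lower bound for (1.2) has the smaller order $\kappa_A\sqrt{\kappa_f}$ [9, 10]. It is attained by methods built for the purpose, using momentum, Chebyshev inner loops or gradients of $f^*$ [9, 10, 11]. Giselsson and Boyd [12] obtained this order for ADMM with an exact $x$-step, whose subproblem involves $A^TA$. Similarly, under an error bound with modulus $\kappa$, the exponent in [1, Theorem 5.6] has order $\kappa^{-2}$, and restarts are used to reach $\kappa^{-1}$ [13, 14].

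We show that the unmodified method already has the accelerated rate. Under the assumptions of Section 3, our results are as follows.

- The flow and its Euler discretizations converge with an exponent of order at least an explicit number $\Theta$ (Theorem 5.1). For (1.3), with a linearized $x$-step and an exact $y$-step, $\Theta$ is the order of the worst-case exponent, capped at one (Theorem 6.2).
- If $f$ is smooth and strongly convex and $A$ has full row rank, the Chambolle–Pock method [15] with constant steps solves (1.3) in $O(\kappa_A\sqrt{\kappa_f}\log(1/\varepsilon))$ iterations for every $g$. Square-root bounds hold in all four cases of [1, 2] (Corollaries 5.3 and 5.4).
- A rate uniform over the function class exists if and only if both requirements in Table 1 hold (Theorem 6.1). In that case, for large $\gamma$, the rate bound for the flow depends on $f$ and $g$ only through their strong convexity along feasible directions (Corollary 5.2).
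- If one requirement in Table 1 holds and the problem has an error bound with large modulus $\kappa$, the exponent is of order at least $\kappa^{-1}$, without restarts (Theorem 5.6).

**Table 1.** The two requirements. The two columns are read independently.

| Functions having the property | (P): strong convexity | (D): Lipschitz gradient |
|---|---|---|
| $f$ and $g$ | always holds | always holds |
| $f$ only | $B$ injective | $\operatorname{ran}B\subseteq\operatorname{ran}A$ |
| $g$ only | $A$ injective | $\operatorname{ran}A\subseteq\operatorname{ran}B$ |
| neither | $[A\ B]$ injective | never holds |

The mechanism is that a slowly decaying oscillation carries equal primal and dual energy on average, so damping one of them damps both. For quadratic problems this is visible in the eigenvectors of saddle point matrices [16]; see also the local analysis in [17]. It is also the idea behind hypocoercivity [18]. To our knowledge, the version for nonsmooth functions proved here is new. It comes from pairing subgradients and iterates at different times, a device related to the multipliers of Zames and Falb [19].

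For a symmetric matrix $M$, we write $\langle z,z'\rangle_M=\langle Mz,z'\rangle$ and $\|z\|_M^2=\langle z,z\rangle_M$. If $M\succcurlyeq0$, then $\operatorname{dist}_M$ is the distance in this seminorm. The conjugate of $F$ is $F^*$.

Section 2 collects two elementary lemmas, and Section 3 describes the dynamics. Section 4 proves the energy balance. The rates are derived in Section 5, and their sharpness is established in Section 6.

## 2. PRELIMINARIES

**Definition 2.1.** Let $0\le\nu\le L\le\infty$, with $\nu<\infty$ and $L>0$. The class $\mathcal F(\nu,L)$ consists of the closed proper functions $\varphi$ such that $\varphi-\frac\nu2\|\cdot\|^2$ is convex and, if $L<\infty$, $\varphi$ is differentiable with an $L$-Lipschitz gradient.

Throughout, $f\in\mathcal F(\nu_f,L_f)$ and $g\in\mathcal F(\nu_g,L_g)$. Put
$$w=(x,y),\quad F(w)=f(x)+g(y),\quad C=[A\ B],$$
$$\Sigma=\operatorname{diag}(\nu_fI,\nu_gI),\quad L=\operatorname{diag}(L_fI,L_gI).$$
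We use the conventions $1/\infty=0$ and $\infty\cdot0=0$. Thus $\|\zeta\|_L<\infty$ forces $\zeta$ to vanish in each block with an infinite constant, and always $\|\zeta\|_\Sigma\le\|\zeta\|_L$.

The KKT operator
$$\mathscr T(w,\lambda)=(\partial F(w)+C^T\lambda,\ b-Cw)$$
is monotone. Its zero set $\Omega$ is the set of saddle points. It is the product of a closed convex primal set and a closed convex dual set, and it is invariant under translations by $\{0\}\times\ker C^T$.

**Lemma 2.2.** *Suppose that $F(0)=0$ and $0\in\partial F(0)$. Then $F^*\ge0$ and $\|w\|_\Sigma^2\le2F(w)$. If $F^*(s)$ and $\|\zeta\|_L$ are finite, then*
$$|\langle s,\zeta\rangle|\le\sqrt{2F^*(s)}\,\|\zeta\|_L .$$

*Proof.* We have $F^*\ge-F(0)=0$ and $\frac12\|w\|_\Sigma^2\le F(w)\le\frac12\|w\|_L^2$. Hence $t\langle s,\zeta\rangle\le F^*(s)+\frac{t^2}2\|\zeta\|_L^2$ for all real $t$, which gives the last claim. □

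Let $M$ be block diagonal, with each block either positive definite or infinite. Denote by $\mu(M)$ the smallest eigenvalue of the restriction of $CM^{-1}C^T$ to $\operatorname{ran}C$.

**Lemma 2.3.** *If $\mu(M)>0$, then every $e\in\operatorname{ran}C$ can be written as $e=C\zeta$ with $\mu(M)\|\zeta\|_M^2\le\|e\|^2$.*

*Proof.* Choose $\xi\in\operatorname{ran}C$ with $CM^{-1}C^T\xi=e$, and put $\zeta=M^{-1}C^T\xi$. Then $\|\zeta\|_M^2=\langle\xi,e\rangle\le\|e\|^2/\mu(M)$. □

## 3. PRIMAL-DUAL DYNAMICAL SYSTEM

Fix $\rho,\gamma>0$ and symmetric matrices $P,Q$. For $u=(x,y,\lambda)$, define
$$\begin{aligned}
\bar y&=\arg\min_{y'}\ g(y')+\langle\lambda,By'\rangle+\tfrac\rho2\|Ax+By'-b\|^2+\tfrac12\|y'-y\|_Q^2,\\
\bar x&=\arg\min_{x'}\ f(x')+\langle\lambda,Ax'\rangle+\tfrac\rho2\|Ax'+B\bar y-b\|^2+\tfrac12\|x'-x\|_P^2,\\
\Phi(u)&=\big(\bar x-x,\ \bar y-y,\ \gamma\rho(A\bar x+B\bar y-b)\big).
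\end{aligned}$$
We treat the system of [1] and its Euler schemes together:
$$\dot u=\Phi(u)\quad(h=0),\qquad\qquad u_{k+1}=u_k+h\Phi(u_k)\quad(0<h\le1). \tag{3.1}$$
The initial point is $u_0$. For $h>0$, time runs over $t=kh$, and $u(t)$ means $u_k$. The case $h=1$ is proximal ADMM.

Put $\hat P=P+\rho A^TA$ and
$$H=\operatorname{diag}(\hat P,Q),\qquad G=\operatorname{diag}\Big(H,\frac1{\gamma\rho}I\Big),\qquad\langle\lambda,\lambda'\rangle_*=\frac{\langle\lambda,\lambda'\rangle}{\gamma\rho}.$$
Then $\|u\|_G^2=\|w\|_H^2+\|\lambda\|_*^2$.

**Assumption 3.1.** $\Omega\neq\emptyset$.

**Assumption 3.2.** $\hat P\succ0$, $Q\succcurlyeq0$ and $Q+\rho B^TB\succ0$. There is a margin $\delta\in(0,1]$ with $h\gamma+\delta\le2$ and
$$\rho A^TA\preccurlyeq(2-h-\delta)(2-h\gamma-\delta)\hat P. \tag{3.2}$$

Both assumptions are in force from now on. The two subproblems have positive definite quadratic parts. Hence $\Phi$ is single-valued and globally Lipschitz, and (3.1) has a unique global solution. Note also that $H+C^TC\succ0$ and $\rho A^TA\preccurlyeq4\hat P$.

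**Remark 3.3.** For $h=1$, a margin exists when $(2-\gamma)\hat P\succ\rho A^TA$, which is the condition in [2]. For $h=0$, it exists for all $\gamma$ when $P\succ-\frac34\rho A^TA$, and $\delta=1$ is allowed if $P\succcurlyeq0$.

For $\gamma\ne1$, this differs from the condition $P\succ(\frac1{4\gamma}-1)\rho A^TA$ in [1]. The reason is that [1, (4.15)] uses the coefficient $1/(\rho\gamma)$ for $\|\dot\lambda\|^2$, whereas [1, (4.11)] gives $1/(\rho\gamma^2)$. We do not rely on that estimate.

Set
$$\bar w=(\bar x,\bar y),\quad v=(v^x,v^y)=\bar w-w,\quad r=C\bar w-b,$$
$$\pi=\lambda+\rho(r-Av^x),\qquad \hat u=(\bar w,\pi).$$
The optimality conditions of the subproblems read
$$s:=-C^T\pi-Hv\in\partial F(\bar w),\qquad\text{that is,}\qquad-G\Phi(u)\in\mathscr T(\hat u). \tag{3.3}$$
A subscript $k$ means evaluation at $u_k$. Since $b\in\operatorname{ran}C$, both $\lambda_k-\lambda_0$ and $\pi_k-\lambda_0$ lie in $\operatorname{ran}C$.

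The rate is expressed through four numbers:
$$\begin{aligned}
\alpha&=\sup\{c:\ \Sigma+\rho C^TC\succcurlyeq cH\},&\qquad\beta&=\gamma\rho\,\mu(L+H),\\
\bar\alpha&=\sup\{c:\ \Sigma\succcurlyeq cH\text{ on }\ker C\},&\qquad\bar\beta&=\gamma\rho\,\mu(L).
\end{aligned}$$
They satisfy $\alpha\le\bar\alpha$ and $\beta\le\bar\beta$. Define
$$\boxed{\ \Theta=\min\big\{1,\ \gamma,\ \bar\alpha,\ \bar\beta,\ \max\{\alpha,\beta\}\big\}.\ } \tag{3.4}$$
The essential feature is that only the larger of $\alpha$ and $\beta$ enters. In particular, $\Theta\ge\min\{1,\gamma,\alpha,\bar\beta\}$, and $\bar\beta$ does not involve the proximal matrices.

The requirements in Table 1 can be written as
$$\text{(P)}\ \ \ker\Sigma\cap\ker C=\{0\},\qquad\qquad\text{(D)}\ \ \operatorname{ran}(CL^{-1})=\operatorname{ran}C.$$
Since $H$ is positive definite on $\ker C$, each of $\alpha,\bar\alpha$ is positive exactly when (P) holds. Each of $\beta,\bar\beta$ is positive exactly when (D) holds. Thus $\Theta>0$ if and only if both hold.

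## 4. ENERGY ESTIMATES

In this section $h>0$. To *center* the problem at $u^*=(w^*,\lambda^*)\in\Omega$ means to replace $u$ by $u-u^*$, $b$ by $0$, and $F$ by
$$F(w^*+\cdot)-F(w^*)+\langle\lambda^*,C\,\cdot\rangle.$$
This preserves the iteration and all constants, and it makes Lemma 2.2 applicable. Put
$$K_k=\|v_k\|_H^2+\rho\|r_k\|^2.$$
For a centered problem, put also $D_k=F(\bar w_k)+F^*(s_k)$, a sum of two nonnegative terms.

The first lemma is the standard energy inequality.

**Lemma 4.1.** *For every point $z$,*
$$\|u_k-z\|_G^2-\|u_{k+1}-z\|_G^2\ge h\big(-2\langle\Phi(u_k),\hat u_k-z\rangle_G+\delta K_k\big). \tag{4.1}$$
*For a centered problem,*
$$\|u_k\|_G^2-\|u_{k+1}\|_G^2\ge h(2D_k+\delta K_k). \tag{4.2}$$

*Proof.* Drop the index $k$. The left side of (4.1), divided by $h$, equals $-2\langle\Phi,\hat u-z\rangle_G$ plus
$$2\langle\Phi,\hat u-u\rangle_G-h\|\Phi\|_G^2=(2-h)\|v\|_H^2+(2-h\gamma)\rho\|r\|^2-2\rho\langle Av^x,r\rangle.$$
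By (3.2) and the arithmetic-geometric mean inequality, this expression is at least $\delta K$.

In the centered case $r=C\bar w$. Hence (3.3) gives $-\langle\Phi,\hat u\rangle_G=\langle s,\bar w\rangle=F(\bar w)+F^*(s)$, and (4.2) follows by taking $z=0$. □

Fix $N\ge1$ and put $T=Nh$. We write $\operatorname{av}z_k=\frac1N\sum_{k=0}^{N-1}z_k$. For a centered problem, let
$$R=\|u_0\|_G,\qquad\Delta=\tfrac12\big(R^2-\|u_N\|_G^2\big).$$
The next lemma is the key step. Up to boundary and lag terms, it bounds the difference between the mean primal and dual energies by the energy lost.

**Lemma 4.2.** *For a centered problem,*
$$\operatorname{av}\langle\pi_k,\lambda_{k+1}-\lambda_N\rangle_*-\operatorname{av}\langle\bar w_k,w_k-w_0\rangle_H\le\Delta, \tag{4.3}$$
$$\operatorname{av}\langle\bar w_k,w_{k+1}-w_N\rangle_H-\operatorname{av}\langle\pi_k,\lambda_k-\lambda_0\rangle_*\le\Delta. \tag{4.4}$$

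*Proof.* For any indices $j,k$, (3.3) and the Fenchel–Young inequality give
$$-\langle\pi_j,r_k\rangle-\langle v_j,\bar w_k\rangle_H=\langle s_j,\bar w_k\rangle\le F^*(s_j)+F(\bar w_k). \tag{4.5}$$
Multiply by $h/N$ and sum over $0\le j<k<N$. By nonnegativity and (4.2), the right side is at most $h\sum_{k<N}D_k\le\Delta$. On the left, use
$$h\sum_{k=j+1}^{N-1}r_k=\frac{\lambda_N-\lambda_{j+1}}{\gamma\rho},\qquad h\sum_{j=0}^{k-1}v_j=w_k-w_0.$$
This gives (4.3). To get (4.4), sum over $0\le k<j<N$ instead and use
$$h\sum_{k=0}^{j-1}r_k=\frac{\lambda_j-\lambda_0}{\gamma\rho},\qquad h\sum_{j=k+1}^{N-1}v_j=w_N-w_{k+1}.\qquad\square$$

Now let $0<\theta\le\min\{1,\gamma\}$, and choose
$$\epsilon=\frac1{40},\qquad N=\Big\lceil\frac{1600}{\delta\theta h}\Big\rceil. \tag{4.6}$$
Then $1/(\theta T)\le\delta\epsilon^2$ and $T\le1601/(\delta\theta)$. With $S_k=2D_k+K_k$, inequality (4.2) gives
$$\|u_k\|_G\le R,\qquad\operatorname{av}S_k\le\frac{R^2}{\delta T}\le\theta\epsilon^2R^2. \tag{4.7}$$
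Moreover,
$$\bar w_k-w_{k+1}=(1-h)v_k,\qquad\pi_k-\lambda_{k+1}=\rho\big((1-h\gamma)r_k-Av_k^x\big).$$
Since $|1-h\gamma|\le1$ and $\sqrt\rho\|Av^x_k\|\le2\|v_k\|_H$, we have $\|\pi_k-\lambda_{k+1}\|_*^2\le5K_k/\gamma$. Therefore
$$\operatorname{av}\|\bar w_k-w_{k+1}\|_H\le\epsilon R,\qquad\operatorname{av}\|\pi_k-\lambda_{k+1}\|_*\le3\epsilon R. \tag{4.8}$$

**Lemma 4.3.** *Consider a centered problem with $\lambda_0\in\operatorname{ran}C$, and let $N$ be given by (4.6). Suppose that one of the following holds:*

(i) *$\theta\le\alpha$ and $\langle\operatorname{av}\pi_k,\lambda_N\rangle_*\le3\epsilon R^2$;*

(ii) *$\theta\le\beta$ and $\langle\operatorname{av}\bar w_k,w_N\rangle_H\le3\epsilon R^2$.*

*Then $\|u_N\|_G^2\le R^2/2$.*

*Proof.* (i). By Lemma 2.2,
$$\theta\|\bar w_k\|_H^2\le\|\bar w_k\|_\Sigma^2+\rho\|r_k\|^2\le S_k.$$
Hence $\operatorname{av}\|\bar w_k\|_H\le\epsilon R$ by (4.7). With (4.8), this gives
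$$\operatorname{av}\|w_{k+1}\|_H^2\le R\operatorname{av}\|w_{k+1}\|_H\le2\epsilon R^2.$$
Using (4.8), then (4.3) and $\|w_k-w_0\|_H\le2R$, we also get
$$\operatorname{av}\|\lambda_{k+1}\|_*^2\le\operatorname{av}\langle\pi_k,\lambda_{k+1}\rangle_*+3\epsilon R^2\le\Delta+8\epsilon R^2.$$

(ii). Since $\pi_k\in\operatorname{ran}C$, Lemma 2.3 gives $\zeta$ with $C\zeta=\pi_k/(\gamma\rho)$ and $\theta\|\zeta\|_{L+H}^2\le\|\pi_k\|_*^2$. By (3.3) and Lemma 2.2,
$$\|\pi_k\|_*^2=-\langle s_k,\zeta\rangle-\langle v_k,\zeta\rangle_H\le\sqrt{S_k}\,\|\zeta\|_{L+H}.$$
Thus $\theta\|\pi_k\|_*^2\le S_k$ and $\operatorname{av}\|\pi_k\|_*\le\epsilon R$. Now (4.8) and (4.4) yield
$$\operatorname{av}\|\lambda_{k+1}\|_*^2\le4\epsilon R^2,$$
$$\operatorname{av}\|w_{k+1}\|_H^2\le\operatorname{av}\langle\bar w_k,w_{k+1}\rangle_H+\epsilon R^2\le\Delta+6\epsilon R^2.$$

In both cases, since $\|u_k\|_G$ is nonincreasing,
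$$\|u_N\|_G^2\le\operatorname{av}\|u_{k+1}\|_G^2\le\Delta+10\epsilon R^2=\tfrac34R^2-\tfrac12\|u_N\|_G^2.$$
Rearranging proves the lemma. □

## 5. EXPONENTIAL CONVERGENCE

There is always a saddle point $u^*$ with $\lambda^*-\lambda_0\in\operatorname{ran}C$, because $\Omega$ is invariant under $\{0\}\times\ker C^T$. In Theorem 5.1 and its corollaries, $u^*$ denotes such a point.

**Theorem 5.1.** *Suppose that Assumptions 3.1 and 3.2 hold, with $0\le h\le1$. Then every solution of (3.1) satisfies*
$$\|u(t)-u^*\|_G^2\le2\exp\Big(-\frac{\delta\Theta t}{2400}\Big)\|u_0-u^*\|_G^2. \tag{5.1}$$

*Proof.* First let $h>0$. If $\Theta=0$, the claim follows from (4.2). Otherwise, center at $u^*$ and take $\theta=\Theta$ in (4.6). By (3.4), $\theta\le\alpha$ or $\theta\le\beta$. We verify the corresponding hypothesis of Lemma 4.3.

*Case $\theta\le\alpha$.* Put $\xi=\operatorname{av}\pi_k\in\operatorname{ran}C$. Since $\theta\le\bar\beta$, Lemma 2.3 gives $\zeta$ with $C\zeta=\xi/(\gamma\rho)$ and $\|\zeta\|_L^2\le\|\xi\|_*^2/\theta$. Since $\theta\le\alpha$ and $\theta\le\gamma$,
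$$\theta\|\zeta\|_H^2\le\|\zeta\|_\Sigma^2+\rho\|C\zeta\|^2\le\|\zeta\|_L^2+\frac{\|\xi\|_*^2}\gamma\le\frac{2\|\xi\|_*^2}\theta.$$
Average (3.3) and pair it with $\zeta$. By Lemma 2.2 and (4.7),
$$\|\xi\|_*^2=-\operatorname{av}\langle s_k,\zeta\rangle-\frac{\langle w_N-w_0,\zeta\rangle_H}T\le\Big(\epsilon+\frac{2\sqrt2}{\theta T}\Big)R\,\|\xi\|_*.$$
Hence $\|\xi\|_*\le3\epsilon R$, and (i) holds.

*Case $\theta\le\beta$.* Put $z=\operatorname{av}\bar w_k$. Then
$$\|z\|_\Sigma^2\le\operatorname{av}S_k\le\theta\epsilon^2R^2,\qquad Cz=\frac{\lambda_N-\lambda_0}{\gamma\rho T}.$$
Lemma 2.3 gives $\zeta$ with $C\zeta=Cz$ and
$$\|\zeta\|_{L+H}^2\le\frac{4R^2}{\theta T^2}\le4\theta\epsilon^4R^2.$$
Since $z-\zeta\in\ker C$ and $\theta\le\bar\alpha$,
$$\|z\|_H\le\|\zeta\|_H+\theta^{-1/2}\big(\|z\|_\Sigma+\|\zeta\|_\Sigma\big)\le(\epsilon+4\epsilon^2)R\le3\epsilon R.$$
Thus (ii) holds.

The argument applies equally from any iterate, so the squared distance is halved every $N$ steps. It is nonincreasing in between. Since $T\le1601/(\delta\Theta)$ and $1601/\log2<2400$, we obtain (5.1).

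Finally, suppose that Assumption 3.2 holds for $h=0$. It then holds for small $h>0$ with margin $\delta-h\max\{1,\gamma\}$. Neither $G$ nor $\Theta$ depends on $h$. Since $\Phi$ is Lipschitz, the Euler iterates converge to the flow on bounded time intervals. Letting $h\to0$ completes the proof. □

If $Q$ is singular, $\|\cdot\|_G$ is only a seminorm. However, $\bar w$ is a Lipschitz function of $(x,Qy,\lambda)$. Hence $\bar w$, and with it $y$, converges at the same exponential rate.

**Corollary 5.2.** *Let $h=0$, and suppose that (P) and (D) hold. If $\gamma\ge\max\{1,1/(\rho\mu(L+H))\}$, then (5.1) holds with $\Theta=\min\{1,\bar\alpha\}$.*

*Proof.* For such $\gamma$, we have $\bar\beta\ge\beta\ge1$. □

Thus a large dual step removes the Lipschitz constants from the rate of the flow. For a given metric $H$ and margin $\delta$, the constraint then enters only through $\ker C$.

In discrete time $h\gamma<2$, and the gain comes instead from balancing $\alpha$ against $\bar\beta$. Part (i) of the next corollary covers Cases 1 and 3 of [1, Table 1], and part (ii) covers Cases 2 and 4.

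**Corollary 5.3.** *Let $h=\gamma=1$, $\nu_f>0$ and $0<\mu\le\mu(L)$. Take*
$$\rho=\frac1{2\sqrt{\mu\ell}},\qquad P=4\rho\ell\nu_fI-\rho A^TA,$$
*in either of the following settings:*

(i) *$B$ is injective or absent, $\ell=\|A\|^2/\nu_f$, and $Q=0$;*

(ii) *$\nu_g>0$, $\ell=\max\{\|A\|^2/\nu_f,\|B\|^2/\nu_g\}$, and $Q=4\rho\ell\nu_gI-\rho B^TB$.*

*Then, for $0<\varepsilon\le\frac12$, we have $\|u_k-u^*\|_G\le\varepsilon\|u_0-u^*\|_G$ after*
$$O\big((1+\sqrt{\ell/\mu})\log(1/\varepsilon)\big)$$
*iterations. The implied constant is absolute.*

*Proof.* We have $\rho A^TA\preccurlyeq\frac14\hat P$, so Assumption 3.2 holds with $\delta=\frac12$. Since $H\preccurlyeq4\rho\ell\,\Sigma$, we get $\alpha\ge\frac12\sqrt{\mu/\ell}$. Also $\bar\beta\ge\rho\mu=\frac12\sqrt{\mu/\ell}$. Apply Theorem 5.1. □

For (1.3), the choices $h=\gamma=1$, $Q=0$ and $\hat P=I/\tau$ give the Chambolle–Pock iteration
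$$x_{k+1}=\operatorname{prox}_{\tau f}(x_k-\tau A^T\pi_k),\qquad\pi_{k+1}=\operatorname{prox}_{\rho g^*}\big(\pi_k+\rho A(2x_{k+1}-x_k)\big). \tag{5.2}$$
For (1.2), they give (5.2) with $g$ the indicator function of $\{b\}$. The Condat–Vũ variant [20, 21] replaces the first update by $x_{k+1}=x_k-\tau(\nabla f(x_k)+A^T\pi_k)$.

**Corollary 5.4.** *Let $0<\nu_f\le L_f<\infty$ and $\kappa_f=L_f/\nu_f$. Consider (1.2), or (1.3) with $A$ of full row rank and $g$ any closed proper convex function. Put*
$$\rho_0=\frac{\kappa_A\sqrt{\nu_fL_f}}{2\|A\|^2},\qquad\tau=\frac1{4\rho\|A\|^2}.$$
*The accuracy of Corollary 5.3 is reached*

(i) *by (5.2), with $\rho=\rho_0$, in $O(\kappa_A\sqrt{\kappa_f}\log(1/\varepsilon))$ iterations;*

(ii) *by the Condat–Vũ variant, with $\rho=\max\{\rho_0,L_f/\|A\|^2\}$, in $O((\kappa_f+\kappa_A\sqrt{\kappa_f})\log(1/\varepsilon))$ iterations.*

*Proof.* (i). Here $\operatorname{ran}C=\operatorname{ran}A$. Apply Corollary 5.3(i) with $\mu=\|A\|^2/(\kappa_A^2L_f)$.

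(ii). Keep the definition $s_k=-C^T\pi_k-Hv_k$. Its $x$-component is now $\nabla f(x_k)$. Since $\tau L_f\le\frac14$, the centered problem satisfies
$$D_k-\langle s_k,\bar w_k\rangle=f(\bar x_k)-f(x_k)-\langle\nabla f(x_k),v_k^x\rangle\le\tfrac18\|v_k\|_H^2.$$
Inequality (4.1) still holds with $\delta=\frac12$, so (4.2) holds with $\delta=\frac14$. The proof of Theorem 5.1 used the inclusion in (3.3) only to obtain (4.2). Hence (5.1) remains valid, with
$$\Theta\ge\min\{1,\tau\nu_f,\rho\mu\}\ge\min\Big\{\frac1{4\kappa_f},\frac1{2\kappa_A\sqrt{\kappa_f}}\Big\}.\qquad\square$$

**Remark 5.5.** In decentralized optimization one solves (1.2) with $b=0$, where $A^TA$ is a gossip matrix with condition number $\chi=\kappa_A^2$. In the variables $x_k$ and $A^T\pi_k$, each iteration takes one communication round. Part (i) gives the optimal order $\sqrt{\kappa_f\chi}$ of [9]. The method in part (ii) is EXTRA, whose bound $\kappa_f+\chi$ from [8] improves to $\kappa_f+\sqrt{\kappa_f\chi}$.

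We next replace one of (P) and (D) by an error bound.

**Theorem 5.6.** *Suppose that Assumptions 3.1 and 3.2 hold, with $0\le h\le1$. Let $u^\circ\in\Omega$ and $\kappa>0$ satisfy*
$$\operatorname{dist}_G(u,\Omega)\le\kappa\|\eta\|_G\quad\text{whenever }G\eta\in\mathscr T(u)\text{ and }\|u-u^\circ\|_G\le2\|u_0-u^\circ\|_G. \tag{5.3}$$
*Then, with $\theta=\min\{1,\gamma,1/\kappa,\max\{\alpha,\beta\}\}$,*
$$\operatorname{dist}_G^2(u(t),\Omega)\le2\exp\Big(-\frac{\delta\theta t}{14000}\Big)\operatorname{dist}_G^2(u_0,\Omega).$$

*Proof.* As before, it suffices to treat $h>0$ and $\theta>0$. Choose $N$ by (4.6), and put $d_k=\operatorname{dist}_G(u_k,\Omega)$. The $G$-projection onto $\Omega$ exists because $H$ is positive definite on $\ker C$. Let $u^*$ be the projection of $u_N$, and put $R=\|u_0-u^*\|_G$. Then $\lambda_N-\lambda^*\perp\ker C^T$, so $\lambda_0-\lambda^*\in\operatorname{ran}C$.

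Put $z=\operatorname{av}\hat u_k$, and let $z'$ solve $G(z-z')\in\kappa\mathscr T(z')$. Such a point exists: eliminating its multiplier leaves a strongly convex minimization, since $H+C^TC\succ0$. For any $u'\in\Omega$, monotonicity and (4.8), centered at $u'$, give
$$\|z'-u'\|_G\le\|z-u'\|_G\le(1+4\epsilon)\|u_0-u'\|_G.$$
With $u'=u^\circ$, this shows that (5.3) applies to $z'$. Thus $\operatorname{dist}_G(z',\Omega)\le\|z-z'\|_G$. With $u'=u^*$, it gives $\|u_0-z'\|_G\le2.1R$. By monotonicity and (4.1),
$$\frac{\|z-z'\|_G^2}\kappa\le-\operatorname{av}\langle\Phi(u_k),\hat u_k-z'\rangle_G\le\frac{(2.1R)^2}{2T}.$$
Since $\kappa/T\le\epsilon^2$, we conclude that $\operatorname{dist}_G(z,\Omega)\le2\|z-z'\|_G\le3\epsilon R$.

Center at $u^*$. Since $\Omega$ is a product, every $(w',\lambda')\in\Omega$ satisfies $\langle w',w_N\rangle_H\le0$ and $\langle\lambda',\lambda_N\rangle_*\le0$. Taking $(w',\lambda')$ to be the projection of $z$ gives both inner-product bounds in Lemma 4.3. Hence $d_N^2\le R^2/2$.

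Let $u'$ now be the projection of $u_0$. Then
$$\|u'-u^*\|_G^2+d_N^2\le\|u_N-u'\|_G^2\le d_0^2,$$
so $R\le d_0+(d_0^2-d_N^2)^{1/2}$. If $d_N^2>\frac89d_0^2$, then $R<\frac43d_0$, which contradicts $d_N^2\le R^2/2$. Therefore $d_N^2\le\frac89d_0^2$.

Since $\|u_k-u^\circ\|_G$ is nonincreasing, this estimate can be iterated. The claim follows from $1601/\log(9/8)<14000$. □

**Remark 5.7.** Let $Q\succ0$. Condition (5.3) holds for $u_0$ near $u^\circ$ if $\mathscr T$ is metrically subregular at $u^\circ$ for $0$. If $f$ and $g$ are piecewise linear-quadratic, it holds for every $u_0$, with $\kappa$ depending on the ball [22]. The LASSO formulation in [1] satisfies (D), so $\beta>0$ and the theorem applies to it.

## 6. SHARPNESS

Fix the matrices, the parameters and the two function classes. Let $\sigma^*$ be the supremum of the numbers $\sigma\in[0,1]$ with the following property: for all $f,g$ in these classes and all $b$ with $\Omega\ne\emptyset$, every trajectory satisfies $\|u(t)-u^*\|_G=O(e^{-\sigma t})$ for some $u^*\in\Omega$.

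We test this property on
$$f=\tfrac{c_f}2\|x\|^2,\qquad g=\tfrac{c_g}2\|y\|^2,\qquad b=0, \tag{6.1}$$
with positive finite $c_f\in[\nu_f,L_f]$ and $c_g\in[\nu_g,L_g]$. Then $\Phi$ is linear. It leaves $\mathcal U=\mathbb R^{n+m}\times\operatorname{ran}C$ invariant, and the origin is its only zero there.

If $-s$ is an eigenvalue of $\Phi|_{\mathcal U}$, then
$$\sigma^*\le2\operatorname{Re}s. \tag{6.2}$$
This is trivial when $\operatorname{Re}s\ge\frac12$. Otherwise, the eigenvector is not in $\ker G$, because $\Phi=-I$ there. Boundedness of trajectories then gives $\operatorname{Re}s\ge0$. The eigenvector evolves by the factor $e^{-st}$ or $(1-hs)^k$, and
$$|1-hs|\ge1-h\operatorname{Re}s\ge e^{-2h\operatorname{Re}s}.$$
Taking its real or imaginary part proves (6.2).

**Theorem 6.1.** *Under Assumption 3.2, $\sigma^*>0$ if and only if (P) and (D) hold.*

*Proof.* Sufficiency follows from Theorem 5.1.

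If (P) fails, let $(c_f,c_g)\to(\nu_f,\nu_g)$. The limit of $\Phi$ vanishes at $(w,0)$ for every $w\in\ker\Sigma\cap\ker C$.

If (D) fails, let $(c_f,c_g)\to(L_f,L_g)$. The maps $\Phi$ converge, with an infinite curvature corresponding to the indicator function of $\{0\}$. The limit vanishes at $(0,\lambda)$ for every $\lambda\in\operatorname{ran}C$ orthogonal to $\operatorname{ran}(CL^{-1})$.

In either case the limit is singular on $\mathcal U$. Hence an eigenvalue tends to zero, and (6.2) gives $\sigma^*=0$. □

**Theorem 6.2.** *Let $B=-I$, $Q=0$ and $\hat P=I/\tau$, and suppose that Assumption 3.2 holds. Then, for every $A\ne0$ and all constants $\nu_f,L_f,\nu_g,L_g$,*
$$\frac{\delta}{4800}\,\Theta\le\sigma^*\le8\,\Theta.$$

*Proof.* The lower bound is Theorem 5.1. For the upper bound, put $a_1=\lambda_{\min}(A^TA)$ and $a_2=\lambda_{\min}(AA^T)$. The definitions give
$$\alpha=\tau\Big(\nu_f+\frac{\rho\nu_ga_1}{\rho+\nu_g}\Big),\qquad\bar\alpha=\tau(\nu_f+\nu_ga_1),$$
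$$\beta=\gamma\rho\Big(\frac1{L_g}+\frac{a_2}{L_f+1/\tau}\Big),\qquad\bar\beta=\gamma\rho\Big(\frac1{L_g}+\frac{a_2}{L_f}\Big).$$
Use (6.1), and let $a$ be the smallest positive singular value of $A$. Set
$$\phi=\frac{\tau c_f}{1+\tau c_f},\qquad\psi=\frac\rho{\rho+c_g},\qquad\omega=\tau\rho a^2(1-\phi)(1-\psi).$$
Along the corresponding singular vectors, $\pi=(1-\psi)(\lambda+\rho ax)$ and $\bar x=(1-\phi)(x-\tau a\pi)$. The $x$- and $\lambda$-components of $\Phi$ are therefore
$$\begin{aligned}
\Phi^x&=-(\phi+\omega)x-\tau a(1-\phi)(1-\psi)\lambda,\\
\Phi^\lambda&=\gamma\rho a(1-\phi-\psi-\omega)x-\gamma(\psi+\omega)\lambda.
\end{aligned} \tag{6.3}$$
The eigenvalues $-s$ of this system satisfy $s^2-p_1s+p_0=0$, where
$$p_1=\phi+\omega+\gamma(\psi+\omega),\qquad p_0=\gamma(\phi\psi+\omega).$$
Whether the roots are real or complex, one has real part at most $\min\{p_1/2,\,2p_0/p_1\}$. Thus $\sigma^*\le\min\{p_1,4p_0/p_1\}$. Moreover, $p_0/p_1\le\gamma$ and
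$$\frac{p_0}{p_1}\le\phi+\frac\omega\psi\le\tau(c_f+a^2c_g),\qquad\frac{p_0}{p_1}\le\gamma\Big(\psi+\frac\omega\phi\Big)\le\gamma\rho\Big(\frac1{c_g}+\frac{a^2}{c_f}\Big).$$
Each $a_i$ equals $a^2$ or $0$. If $a_1=0$, then $\ker A$ supplies the additional value $s=\phi\le\tau c_f$. If $a_2=0$, then $\ker A^T$ supplies $s=\gamma\psi\le\gamma\rho/c_g$. Letting $(c_f,c_g)$ tend to $(\nu_f,\nu_g)$, and then to $(L_f,L_g)$, we obtain
$$\sigma^*\le4\min\{1,\gamma,\bar\alpha,\bar\beta\}.$$
This finishes the proof if $\bar\alpha\le2\alpha$ or $\bar\beta\le2\beta$.

In the remaining case, $a_1=a_2=a^2$, $\nu_g>\rho$ and $L_f<1/\tau$. Let $(c_f,c_g)\to(\nu_f,L_g)$ in $\sigma^*\le p_1$. Then
$$\sigma^*\le\tau\nu_f+\frac{\gamma\rho}{L_g}+(1+\gamma)\tau\rho a^2\le2(\alpha+\beta)\le4\max\{\alpha,\beta\}.\qquad\square$$

**Remark 6.3.** A one-step contraction in the $G$-norm cannot prove Corollary 5.4. In (6.3), take $h=\gamma=1$ and $\psi=0$, which corresponds to $g$ being the indicator function of $\{0\}$. Starting from $x_0=0$ gives $\lambda_1=(1-\omega)\lambda_0$, with $\omega\le\tau\rho a^2\le\kappa_A^{-2}$. Every one-step contraction factor is therefore at least $1-\kappa_A^{-2}$.

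**Remark 6.4.** Theorem 5.1 fails if $\partial g$ is replaced by a maximal monotone operator. On $\mathbb R^2=\mathbb C$, take $A=I$, $f=\frac12|x|^2$, $\gamma=1$ and $\tau=\rho=\eta$, with $\eta$ small. For $\nu_g=0$ and $L_g=\infty$, we have $\Theta=\eta$.

Replace $\partial g$ by multiplication by $c_g=i\eta^{1/3}$. Formula (6.3) still holds, with $\operatorname{Re}\psi=|\psi|^2\sim\eta^{4/3}$. The roots satisfy
$$(\psi-s_1)(\psi-s_2)=\omega(1-2\psi)=O(\eta^2),$$
$$|(\psi-s_1)+(\psi-s_2)|=|\psi-\phi-2\omega|\sim\eta^{2/3}.$$
One root is therefore within $O(\eta^{4/3})$ of $\psi$, and its real part is $O(\eta^{4/3})=o(\Theta)$. So monotonicity cannot replace the use of convexity in (4.5).

Finally, we check that the lower bound of [9, 10] persists when proximal steps are allowed. The construction is an adaptation of theirs. A *linear-span method* for (1.2) with $b=0$ starts from zero and creates vectors by linear combinations and by applying $\nabla f$, $\operatorname{prox}_{\tau f}$ (any $\tau>0$), $A$ and $A^T$.

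**Proposition 6.5.** *Let $0<\nu<L_0<\infty$ and $\kappa_f=L_0/\nu$, and let $d,k\ge1$ be integers. There is an instance of (1.2) with $b=0$, $f\in\mathcal F(\nu,L_0)$ and $A$ of full row rank, with $\kappa_A=\cot\frac\pi{6d}$, for which the following holds. Every point $x$ produced by a linear-span method using at most $k$ products with $A^T$ satisfies*
$$\|x-x^*\|\ge\frac12\exp\Big(-\sqrt{\frac6{\kappa_f-1}}\Big(1+\frac{2k}{\kappa_A}\Big)\Big)\|x^*\|.$$

*Proof.* Use variables $x_{i,j}$ with $1\le i\le M$ and $1\le j\le3d$. Put $(Ax)_{i,j}=x_{i,j+1}-x_{i,j}$ for $j<3d$. The singular values of $A$ are $2\sin\frac{j\pi}{6d}$, $1\le j<3d$. Hence $\kappa_A=\cot\frac\pi{6d}\le2d$.

Let $c=(L_0-\nu)/2$, and let $q\in(0,1)$ solve $c(1-q)^2=3\nu q$. Define
$$f(x)=\frac\nu2\|x\|^2+\frac c2\sum_{j=1}^d\Big[(1-x_{1,j})^2+\sum_{i=1}^{M-1}(x_{i,2d+j}-x_{i+1,j})^2+(1-q)x_{M,2d+j}^2\Big].$$
The squares in brackets involve disjoint sets of variables, so $f\in\mathcal F(\nu,L_0)$. Feasible points have the form $x_{i,j}=t_i$. Optimality then reads
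$$3\nu t_i+c(2t_i-t_{i-1}-t_{i+1})=0,\qquad t_0=1,\quad t_{M+1}=qt_M.$$
Thus $x^*_{i,j}=q^i$.

Order the indices lexicographically, and follow the last index at which any generated vector is nonzero. Multiplication by $A$ does not advance it. Multiplication by $A^T$ advances it by at most one within a block. The oracles of $f$ can advance it only to the first third of a block. They reach block $i+1$ only after the last third of block $i$ has been reached.

Crossing a block therefore costs at least $d$ products with $A^T$, and all blocks with $i>1+k/d$ remain zero. For large $M$, this gives $\|x-x^*\|\ge\frac12q^{1+k/d}\|x^*\|$. It remains to use $d\ge\kappa_A/2$ and
$$\log\frac1q\le\frac{1-q}{\sqrt q}=\sqrt{\frac6{\kappa_f-1}}.\qquad\square$$

This instance is also of the form (1.3). Hence, for $\kappa_f\ge2$, no linear-span method improves the exponent in Corollary 5.4(i) by more than a constant factor.

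## 7. CONCLUSION

Averaging over time shows that either primal or dual damping is enough to suppress the slow oscillations of proximal ADMM. Under a strict step-size condition, this yields the rate (3.4) for both the flow and the algorithm. For (1.3) with a linearized $x$-step and an exact $y$-step, the rate has the correct worst-case order. When $f$ is smooth and strongly convex and $A$ has full row rank, constant step sizes already give the optimal order $\kappa_A\sqrt{\kappa_f}$.

The absolute constants are large and have not been optimized. For general $B$ and proximal matrices, we have shown that (3.4) vanishes in exactly the right cases, but not that it always has the exact order.

## REFERENCES

[1] X. He, R. Hu, Y.P. Fang, Global and exponential convergence of a primal-dual dynamical system approach for the separable convex optimization problem, Commun. Optim. Theory 2026 (2026) 10.

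[2] W. Deng, W. Yin, On the global and linear convergence of the generalized alternating direction method of multipliers, J. Sci. Comput. 66 (2016) 889-916.

[3] D. Davis, W. Yin, Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions, Math. Oper. Res. 42 (2017) 783-805.

[4] M. Zamani, H. Abbaszadehpeivasti, E. de Klerk, The exact worst-case convergence rate of the alternating direction method of multipliers, arXiv:2206.09865.

[5] I.K. Ozaslan, P. Patrinos, M.R. Jovanović, Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems, arXiv:2408.15969.

[6] G. Qu, N. Li, On the exponential stability of primal-dual gradient dynamics, IEEE Control Syst. Lett. 3 (2019) 43-48.

[7] W. Shi, Q. Ling, G. Wu, W. Yin, EXTRA: An exact first-order algorithm for decentralized consensus optimization, SIAM J. Optim. 25 (2015) 944-966.

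[8] H. Li, Z. Lin, Revisiting EXTRA for smooth distributed optimization, SIAM J. Optim. 30 (2020) 1795-1821.

[9] K. Scaman, F. Bach, S. Bubeck, Y.T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, In: ICML, 2017.

[10] A. Salim, L. Condat, D. Kovalev, P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, In: AISTATS, 2022.

[11] D. Kovalev, A. Salim, P. Richtárik, Optimal and practical algorithms for smooth and strongly convex decentralized optimization, In: NeurIPS, 2020.

[12] P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas-Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017) 532-544.

[13] D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. 201 (2023) 133-184.

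[14] L. Ding, H. Lu, J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054.

[15] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120-145.

[16] M. Benzi, V. Simoncini, On the eigenvalues of a class of saddle point matrices, Numer. Math. 103 (2006) 173-196.

[17] G. Zhang, Y. Wang, L. Lessard, R. Grosse, Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization, In: AISTATS, 2022.

[18] C. Villani, Hypocoercivity, Mem. Amer. Math. Soc. 202 (2009), no. 950.

[19] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89-108.

[20] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013) 460-479.

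[21] B.C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Adv. Comput. Math. 38 (2013) 667-681.

[22] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981) 206-214.
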